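\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\RatioCut}{RatioCut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\GL}{GL}

\begin{document}
\title{\bf A Computational Barrier at Two Thirds\\ for Recovering the Minimum Ratio Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
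\maketitle

\begin{abstract}
Let $r$ be the largest outside degree of a vertex in a graph partition, divided by the smallest algebraic connectivity of a cluster. Boedihardjo, Deng and Strohmer showed that a partition with $r\le 1/2$ minimizes the ratio cut, and that spectral clustering finds it when $r\lesssim 1/\ln n$. We ask how large $r$ can be in a recovery guarantee for any efficient algorithm. First we show that it cannot exceed $2/3$, even for two clusters of equal size in an unweighted graph. Unless all of NP has subexponential algorithms, no quasipolynomial algorithm finds a minimum ratio cut under the promise that all of them have $r\le 2/3+\varepsilon$, or even finds a partition with $r\le 1-\varepsilon$. The proof constructs graphs with more than quasipolynomially many well separated bisections, and determines their minimum ratio cuts exactly. Then we show that $2/3$ is the exact threshold for dense clusters whose number is part of the input: the problem is solvable in polynomial time below $2/3$ and is NP-hard at $2/3$.
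\end{abstract}

\section{Introduction}
A basic task in data analysis is to split a graph into well connected pieces with few edges between them. Let $G$ be an undirected graph on a set $V$ of $n$ vertices, with weights $w_{uv}\ge0$. Write $w(v,S)=\sum_{u\in S}w_{uv}$ and $\Cut(S,T)=\sum_{v\in S}w(v,T)$. The ratio cut of a partition $\cP=\{V_i\}_{i=1}^k$ is
\[
\RatioCut(\cP)=\sum_{i=1}^k\frac{\Cut(V_i,V_i^c)}{|V_i|}.
\]
Minimizing it is NP-hard already for $k=2$ \cite{BBPP}, so an exact guarantee needs a hypothesis on the graph. The hypothesis used by Boedihardjo, Deng and Strohmer \cite{BDS} compares two quantities. With $L_i$ the Laplacian of the induced subgraph $G[V_i]$, put
\[
\Delta(\cP)=\max_{i}\max_{v\in V_i}w(v,V_i^c),\qquad
\lambda(\cP)=\min_i\lambda_2(L_i),\qquad
r(\cP)=\frac{\Delta(\cP)}{\lambda(\cP)}.
\]
We set $r(\cP)=\infty$ if some cluster is disconnected or is a single vertex.

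It is proved in \cite{BDS} that $\cP$ is a minimum ratio cut if $r(\cP)\le1/2$, and the only one if $r(\cP)<1/2$. The same paper shows that spectral clustering returns $\cP$ when $r(\cP)\lesssim1/\ln n$, where the hidden factor depends on $k$ and on the balance of the clusters, and asks whether a constant bound suffices. The semidefinite relaxation of Ling and Strohmer \cite{LS} returns $\cP$ when $r(\cP)<1/4$.

An example in \cite{BDS} shows that a partition with $r>1/2$ need not be optimal. This limits the certificate, but it does not show that anything is hard to find. There are two natural tasks, which coincide for $\rho<1/2$.
\begin{itemize}[leftmargin=*]
\item \textsc{Optimum}$(\rho)$: given $G$ and $k$ such that some $k$-way minimum ratio cut has $r\le\rho$, find a minimum ratio cut.
\item \textsc{Recovery}$(\rho)$: given $G$ and $k$ such that some $k$-way partition has $r\le\rho$, find such a partition.
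\end{itemize}
The question of this paper is how far the guarantee of \cite{BDS} could be pushed by changing the algorithm: for which $\rho$ can any efficient method solve these tasks?

\subsection{Related work}
For $k=2$, the ratio cut is the uniform sparsest cut objective. Besides its NP-hardness \cite{BBPP}, a recent preprint \cite{OAI} claims hardness of approximation within every constant factor. These statements put no condition on the connectivity of the optimal clusters. Algorithms that find a partition into expanders up to losses in the parameters, or recover one approximately, appear in \cite{OGT,MS}. Communities defined by internal and external degrees are studied in \cite{AGSS,BBBCT}, and Rubinstein \cite{Rub} proves a quasipolynomial lower bound for detecting one. That problem does not ask the complement to be a cluster.

The closest earlier work concerns clique packing. Building on Caprara and Rizzi \cite{CR}, McKay and Manlove \cite{MM} show that packing disjoint $s$-cliques is polynomial when the maximum degree is below $5s/3-1$, and hard otherwise. An $s$-clique has algebraic connectivity $s$, so their degree bound corresponds to $r<2/3$. Section~\ref{s:dense} extends their claw-free argument from cliques to all dense clusters, using a sampling step in the manner of \cite{AGSS,BBBCT}. Hardness in this setting comes from choosing among many small clusters, and it gives nothing when $k$ is bounded.

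Our main result is the lower bound for $k=2$, which needs other tools. The walk that adds a product of two affine forms to a quadratic polynomial comes from the short code \cite{BGHMRS}; see also \cite{KMS,BKS} for its relation to Grassmann graphs. To make the graph small we use Golowich's Hadamard encoding of rank-one matrices \cite{Gol}, iterated as by Dikstein, Liu and Wigderson \cite{DLW}. Lemma~\ref{lem:system} is a variant of their construction with the same size bound. We prove it directly because we need a group action and a different form of mixing.

\subsection{Notation}
The Laplacian of $G$ is $L$, and eigenvalues are listed in increasing order. Weights are rational. Functions on a finite set carry the $L^2$ norm of the uniform probability measure, while vectors indexed by vertices of $G$ carry the Euclidean norm $\|\cdot\|_2$. For a linear functional $\xi$ and a subspace $H$, we write $\xi\perp H$ if $\xi$ vanishes on $H$. We put $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$, where $N$ is the input length. The assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ follows from the Exponential Time Hypothesis.

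\section{Main results}
\subsection{A lower bound for two clusters}\label{s:two}
A $2$-coloring of a $3$-uniform hypergraph is proper if no hyperedge is monochromatic. Deciding whether one exists is NP-complete \cite{Lov}. Our main theorem encodes this problem in a well separated bisection. All proofs are in Section~\ref{s:proofs}.

\begin{theorem}\label{thm:main}
Fix $2/3<\rho\le\rho'<1$ and $\delta>0$. Given a $3$-uniform hypergraph on $\{1,\dots,m\}$, one can construct in time $\exp(O(m^\delta))$ a simple unweighted graph $G$, with marked vertices $v_1,\dots,v_m$, that has the following properties.
\begin{enumerate}[(a)]
\item If the hypergraph is $2$-colorable, then every two-way minimum ratio cut of $G$ has clusters of equal size and satisfies $r\le\rho$. Each proper $2$-coloring is induced on the marked vertices by one of these cuts.
\item Every two-way partition of $G$ with $r\le\rho'$ induces a proper $2$-coloring on the marked vertices.
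\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $2/3<\rho<1$ and $C\ge1$.
\begin{enumerate}[(a)]
\item Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, neither \textup{\textsc{Optimum}}$(\rho)$ nor \textup{\textsc{Recovery}}$(\rho)$ can be solved in time $\exp(O((\ln n)^C))$, even for $k=2$ and unweighted graphs.
\item For infinitely many $n$, some unweighted graph on $n$ vertices has at least $\exp((\ln n)^C)$ two-way minimum ratio cuts, all with $r\le\rho$.
\end{enumerate}
\end{corollary}

We now describe the construction. The difficulty is that well separated bisections are far from one another (compare Lemma~\ref{lem:overlap}). A hard instance therefore cannot be hidden in a small part of the graph. It has to be spread over the graph by an error correcting code, which we describe first.

Let $A\ne0$ be a finite vector space over $\F_2$. A \emph{system} over $A$ is a finite set $\Omega$ with an action of $\GL(A)$ and an equivalence relation $\sim_H$ for each subspace $H\le A$, such that for all $g\in\GL(A)$:
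\begin{enumerate}[label=(S\arabic*)]
\item $\omega\sim_H\omega'$ if and only if $g\omega\sim_{gH}g\omega'$;
\item if $ga-a\in H$ for all $a\in A$, then $g\omega\sim_H\omega$ for all $\omega$.
\end{enumerate}
Let $[\omega]_H$ be the class of $\omega$. Let $E_H$ average a function over these classes, and let $\Pi$ average it over $\Omega$. The system is \emph{$t$-mixing} if
\[
\|E_{H_1}\cdots E_{H_j}-\Pi\|\le4^{-t}\qquad\text{whenever }j\le t\text{ and }H_1+\dots+H_j=A .
\]
A \emph{section} is a map $s:\Omega\to A$ such that, for all $g$ and $H$,
\begin{equation}\label{eq:section}
s(g\omega)=gs(\omega),\qquad s(\omega)-s(\omega')\in H\ \text{ whenever }\ \omega\sim_H\omega'.
\end{equation}
The sections form a vector space. Elements $\omega_1,\dots,\omega_m$ are \emph{free} if $(s(\omega_1),\dots,s(\omega_m))$ takes every value in $A^m$ as $s$ ranges over the sections.

\begin{example}\label{ex:full}
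Let $\Omega$ consist of all linear maps $A^m\to A$. Let $\GL(A)$ act by composition, and put $\omega\sim_H\omega'$ if $\omega-\omega'$ has image in $H$. Then $E_HE_{H'}=E_{H+H'}$, so the system is $t$-mixing for every $t$. Each $z\in A^m$ gives a section $\omega\mapsto\omega(z)$, so the $m$ coordinate projections are free. This system has size $\exp(O(m))$.
\end{example}

\begin{lemma}\label{lem:system}
Fix $A$, $t$ and $\delta>0$. A $t$-mixing system over $A$ with $m$ free elements can be constructed in time $\exp(O(m^\delta))$.
\end{lemma}

Next we turn a system into a graph. Take $A=\F_2^{2\ell+1}$ and $e=(1,0,\dots,0)$, and define
\[
f(y)=y_0+y_1y_2+\dots+y_{2\ell-1}y_{2\ell},\qquad \beta(a,a')=f(a+a')+f(a)+f(a').
\]
The form $\beta$ is bilinear and alternating, with radical $\{0,e\}$. Let $\cH$ be the set of planes $\langle a,a'\rangle$ with $\beta(a,a')=1$. The sum of $f$ over a coset of such a plane is $1$. Hence $f$ takes one value three times on the coset and the other value once.

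For $a\in A$, let $\gamma_ay$ be the element of $\{y+a,\,y+a+e\}$ at which $f$ equals $f(y)$. Explicitly,
\[
\gamma_ay=g_ay+a+f(a)e,\qquad g_ay=y+\beta(y,a)e .
\]
These affine maps form a group $\Gamma$, which is transitive on each level set of $f$. Their linear parts $g_a$ preserve $\beta$, and so they permute $\cH$.

Call the elements $x=(\omega,y)$ of $\Omega\times A$ \emph{points}. For $H\in\cH$, the \emph{$H$-block} of $x$ is the set $C_H(x)=[\omega]_H\times(y+H)$. The group $\Gamma$ acts on points by $(\omega,y)\mapsto(g_a\omega,\gamma_ay)$, and by (S1) it also acts on blocks. The \emph{core graph} is the bipartite graph whose \emph{nodes} are the orbits of points and the orbits of blocks. A point orbit $u$ and a block orbit $u'$ are joined with weight
\[
p(u,u')=\tfrac12\Pr\bigl[x\in u,\ C_H(x)\in u'\bigr],
\]
where $x$ and $H\in\cH$ are uniform. The masses $\pi(u)=\sum_{u'}p(u,u')$ sum to $1$. We identify functions on nodes with $\Gamma$-invariant functions on points and blocks. For such a function $\phi$, let $\Var(\phi)$ be its variance under $\pi$, and let
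\[
\cE(\phi)=\sum_{\{u,u'\}}p(u,u')\bigl(\phi(u)-\phi(u')\bigr)^2 .
\]
A \emph{coloring} is a function from nodes to $\{\pm1\}$. Its ratio cut, with sizes measured by $\pi$, is $\cE/\Var$.

Suppose $s:\Omega\to A$ satisfies \eqref{eq:section} for the maps $g=g_a$ and the planes $H\in\cH$, as every section does. Give the point $(\omega,y)$ the color $(-1)^{f(y+s(\omega))}$, and give each block the color of three quarters of its points. This is $\Gamma$-invariant, and we call it a \emph{quadratic coloring}.

\begin{lemma}\label{lem:ratio}
In a quadratic coloring, each color class has mass $1/2$, and every node sends exactly $1/4$ of its weight to the other class. Moreover, let $\eta>0$, let $\ell$ be large in terms of $\eta$, and let the system be $t$-mixing with $t$ large in terms of $\ell$ and $\eta$. Then for each color class $S$ and each $\phi:S\to\mathbb R$ with $\sum_{u\in S}\pi(u)\phi(u)=0$,
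\[
\sum_{\{u,u'\}\subseteq S}p(u,u')\bigl(\phi(u)-\phi(u')\bigr)^2\ge\Bigl(\frac38-\eta\Bigr)\sum_{u\in S}\pi(u)\phi(u)^2 .
\]
\end{lemma}

The constant in Theorem~\ref{thm:main} is the quotient of $1/4$ by $3/8$. We also need quadratic colorings to be exactly optimal. Mixing controls the spectrum of the core graph only up to a small error, so an eigenvalue bound does not suffice. The next theorem removes this error for cuts, uniformly in the size of the system.

\begin{theorem}\label{thm:rigid}
For each $\ell$ there is $t_0$ with the following property. If the system is $t$-mixing with $t\ge t_0$, then every coloring of the core graph satisfies $\cE\ge\frac12\Var$. Equality holds exactly for the constant colorings and the quadratic colorings.
\end{theorem}

To prove Theorem~\ref{thm:main}, we replace each node by a clique and add a few edges that select the quadratic colorings extending a proper $2$-coloring.

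\subsection{The exact threshold for dense clusters}\label{s:dense}
Let $w_{\max}$ be the largest edge weight. We call a partition $\cP$ \emph{$\kappa$-dense} if
\[
w_{\max}\max_i|V_i|\le\kappa\,\lambda(\cP).
\]
In an unweighted graph, this says that the algebraic connectivities are at least a fixed fraction of the cluster sizes. For such partitions, efficient recovery extends beyond the range $r\le1/2$ of the certificate.

\begin{theorem}\label{thm:dense}
Fix $\kappa$ and a rational $\rho>0$. Suppose that either $\rho<2/3$ and $k$ is part of the input, or $\rho<1$ and $k$ is fixed. Then Algorithm~\ref{alg} runs in polynomial time. If $G$ has a $\kappa$-dense $k$-way partition $\cP$ with $r(\cP)\le\rho$, the algorithm returns a $k$-way partition $\cP'$ with
\[
r(\cP')\le\rho\qquad\text{and}\qquad\RatioCut(\cP')\le\RatioCut(\cP).
\]
In particular, it solves both tasks when the promised partition is $\kappa$-dense.
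\end{theorem}

The algorithm first lists candidate clusters and then packs them. Call a set $S$ \emph{$\Delta$-admissible} if $|S|\ge2$, the graph $G[S]$ is connected, and its Laplacian $L_S$ satisfies
\[
\max_{v\in S}w(v,S^c)\le\Delta\le\rho\,\lambda_2(L_S).
\]

\begin{lemma}\label{lem:list}
For fixed $\kappa$ and $\rho<1$, one can compute in polynomial time a list $\cL$ of vertex sets that contains every cluster of every $\kappa$-dense partition with $r\le\rho$.
\end{lemma}

\begin{lemma}\label{lem:overlap}
If two $\Delta$-admissible sets $S$ and $T$ intersect, then $|S\cap T|\ge(1-\rho)|S|$. Hence, for $\rho<2/3$, no $\Delta$-admissible set meets three pairwise disjoint ones.
\end{lemma}

\begin{algorithm}[h!]
\caption{Listing and packing}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} A weighted graph $G$ and an integer $k$.
\State Compute the list $\cL$ of Lemma~\ref{lem:list}.
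\State For each $\Delta\in\{w(v,S^c):v\in S\in\cL\}$, find a partition of $V$ into $k$ $\Delta$-admissible members of $\cL$ with the smallest ratio cut, if such a partition exists.
\State Return the partition with the smallest ratio cut among those found.
\end{algorithmic}
\end{algorithm}

The next example shows that, unless $\mathrm P=\mathrm{NP}$, the condition $\rho<2/3$ cannot be relaxed even to $\rho\le2/3$. It uses a special case of the known reduction for triangle partitions in graphs of degree four \cite{RKB}.

\begin{example}\label{ex:tri}
Exact cover by $3$-sets is NP-complete when each element lies in exactly three sets \cite{Gon}. We may assume that the number of elements is divisible by $3$. For each element $x$, create two adjacent vertices $x',x''$. For each set $S$, create a triangle on the vertices $(S,x)$ with $x\in S$, and join $(S,x)$ to $x'$ and $x''$. The graph is $4$-regular and has no $4$-clique. Its partitions into triangles correspond to exact covers, the cover consisting of the sets whose own triangle is not used.

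Let $k=n/3$. Every $k$-way partition satisfies
\[
\RatioCut(\cP)\ge\sum_i(5-|V_i|)=2k .
\]
Equality holds exactly when all clusters are cliques, and then they are all triangles. A partition into triangles has $\Delta=2$ and $\lambda=3$, and it is $1$-dense. Any other $k$-way partition has a cluster of size at most $3$ that is not a triangle, and so it has $r>1$. Thus \textup{\textsc{Optimum}}$(2/3)$ and \textup{\textsc{Recovery}}$(2/3)$ are NP-hard for $1$-dense partitions.
\end{example}

\section{Discussions}
Under the stated complexity assumptions, no guarantee of the form ``the partition is recovered whenever $r\le C$'' can hold with $C>2/3$. This applies to spectral clustering with any efficient rounding step, and to any convex relaxation that can be solved efficiently. There are two separate obstructions.
\begin{itemize}[leftmargin=*]
\item {\bf Choosing the clusters.} Dense candidate clusters can be listed for every $\rho<1$. At $\rho=2/3$, one candidate can meet three disjoint ones, and selecting a partition changes from a problem of matching type into exact cover.
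\item {\bf Finding the clusters.} For $k=2$ there is nothing to pack. Above $2/3$, however, there can be more than quasipolynomially many candidates, and finding even one is hard. So the density hypothesis cannot be removed from the fixed-$k$ part of Theorem~\ref{thm:dense}.
\end{itemize}

Two questions remain open. First, we have proved that $2/3$ is sharp only for dense clusters. We do not know whether the tasks are tractable on general graphs for $1/2<\rho<2/3$. Second, the result for two clusters assumes more than $\mathrm P\ne\mathrm{NP}$. The only superpolynomial step in the reduction is Lemma~\ref{lem:system}, so a polynomial-time version of that lemma would give NP-hardness for every $\rho\in(2/3,1)$. This is related to the search for sparser abelian high-dimensional expanders \cite{DLW,Mao}.

\section{Proofs}\label{s:proofs}
\subsection{Proofs for Section~\ref{s:two}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:system}]
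Example~\ref{ex:full} gives the case $\delta=1$. We assume the lemma for $\delta$, for all $A$ and $t$, and prove it for $\delta/2$.

\emph{Construction.} Fix a power of two $q\ge4t|A|^24^{t|A|}$. Let $B=\F_q^A$, with coordinates indexed by the elements of $A$. For $H\le A$, let $B_H$ consist of the vectors supported on $H$. Let $\cG_H$ be the group of invertible matrices over $\F_q$ that are block diagonal with respect to the cosets of $H$. Using the trace $\Tr:\F_q\to\F_2$, define
\[
X*Y=\sum_{a\in A}\Tr(X_aY_a)\,a\in A\qquad(X,Y\in B).
\]
Grouping the terms by cosets gives
\begin{equation}\label{eq:star}
(MX+X')*(M^{-T}Y+Y')\equiv X*Y\pmod H\qquad(M\in\cG_H,\ X',Y'\in B_H).
\end{equation}

Regard $B$ as a vector space over $\F_2$. Let $\Omega'$ be a $(t|A|+1)$-mixing system over $B$ with $\lceil\sqrt m\rceil$ free elements, and denote its averaging operators by $E'_U$. It is constructed in time $\exp(O(m^{\delta/2}))$. Put $\Omega=\Omega'\times\Omega'$, and let an invertible matrix $M$ act by $M(\omega,\omega')=(M\omega,M^{-T}\omega')$. The group $\GL(A)$ acts through the matrices that permute the coordinates of $B$.

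The group $\cG_H$ preserves $B_H$ and is closed under transposition. It therefore permutes the sets $[\omega]_{B_H}\times[\omega']_{B_H}$. Define the classes of $\sim_H$ to be the unions of the orbits of these sets. The permutation matrix of $g\in\GL(A)$ carries $B_H$ to $B_{gH}$ and conjugates $\cG_H$ to $\cG_{gH}$, which gives (S1). It belongs to $\cG_H$ when $ga-a\in H$ for all $a$, which gives (S2).

If $s,s'$ are sections of $\Omega'$, then $(\omega,\omega')\mapsto s(\omega)*s'(\omega')$ is $\GL(A)$-equivariant, and so it is a section by \eqref{eq:star}. Choose each of $s,s'$ to vanish at all free elements but one. Since $*$ is onto $A$, we obtain a section with any prescribed value at one pair of free elements and value $0$ at the other pairs. Sums of these sections show that all the pairs are free. There are at least $m$ pairs.

\emph{Mixing.} Call a sequence of at most $t$ subspaces with sum $A$ a \emph{run}. Let $H_1,\dots,H_j$ be a concatenation of $|A|$ runs. Write $\sigma(M)\phi=\phi\circ M^{-1}$. The operator $E_H$ is the product of two commuting projections, namely $E'_{B_H}\otimes E'_{B_H}$ and the average of $\sigma(M)$ over $\cG_H$. Take independent uniform $M_i\in\cG_{H_i}$. Moving the operators $\sigma(M_i)$ to the right by (S1), we get
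\begin{equation}\label{eq:word}
E_{H_1}\cdots E_{H_j}=\E\Bigl[\bigl(E'_{U_1}\cdots E'_{U_j}\otimes E'_{U_1'}\cdots E'_{U'_j}\bigr)\,\sigma(M_1\cdots M_j)\Bigr],
\end{equation}
where $U_i=M_1\cdots M_iB_{H_i}$ and $U_i'=M_1^{-T}\cdots M_i^{-T}B_{H_i}$.

We claim that $U_1+\dots+U_j=B$ except with probability $t|A|^2/q$. Let $W_0$ be the space of all row vectors over $\F_q$, and let
\[
W_i=\{z\in W_{i-1}M_i:\ z\text{ vanishes on the coordinates in }H_i\}.
\]
Then $W_i(M_1\cdots M_i)^{-1}$ is the annihilator of $U_1+\dots+U_i$, so we must show $W_j=0$. At the start of a run, pick a nonzero $z$ in the current space, if there is one. A uniform $M\in\cG_H$ sends each nonzero block of $z$ to a uniform nonzero vector. Hence the support of $zM$ is $\operatorname{supp}(z)+H$, except with probability $|A|/q$. Except with probability $t|A|/q$, the image of $z$ at the end of the run therefore has full support. It is then nonzero at the coordinate $0$, so it has left the space, and the dimension has dropped. Since $\dim W_0=|A|$, the claim follows.

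The sequence $(U_i')$ has the same distribution as $(U_i)$. When both span $B$, the operator inside the expectation in \eqref{eq:word} is within $2\cdot4^{-t|A|-1}$ of $\Pi$. It is always within $1$ of $\Pi$. Thus
\begin{equation}\label{eq:runs}
\|E_{H_1}\cdots E_{H_j}-\Pi\|\le2\cdot4^{-t|A|-1}+2t|A|^2/q\le4^{-t|A|}.
\end{equation}
Finally, let $Q$ be the product of the projections along a single run, minus $\Pi$. The reverse of a run is a run, so \eqref{eq:runs} applies to $(Q^*Q)^{|A|/2}$. The norm of this operator is $\|Q\|^{|A|}$, and hence $\|Q\|\le4^{-t}$.
\end{proof}

The next two proofs need some counting in $A=\F_2^{2\ell+1}$. Put $N=4^\ell$ and $F=(-1)^f$. Call a linear functional $\xi$ \emph{odd} if $\xi(e)=1$, and \emph{even} otherwise. Factoring over pairs of coordinates shows that the Fourier coefficient $\widehat F(\xi)$ is $\pm N^{-1/2}$ for odd $\xi$ and $0$ for even $\xi$. Let $T_H$ average a function of $y$ over the cosets of $H$. The set $\cH$ splits into \emph{quadruples}
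\begin{equation}\label{eq:quad}
H_1=\langle a,a'\rangle,\quad H_2=\langle a,a'+e\rangle,\quad H_3=\langle a+e,a'\rangle,\quad H_4=\langle a+e,a'+e\rangle,
\end{equation}
each consisting of the planes in $\langle a,a',e\rangle$ that avoid $e$. An odd functional vanishes on exactly one plane of each quadruple.

\begin{lemma}\label{lem:count}
Let $H\in\cH$ be uniform, let $\xi\ne0$, and put $p_\xi=\Pr[\xi\perp H]$.
\begin{enumerate}[(a)]
\item If $\xi$ is odd then $p_\xi=1/4$. If $\xi$ is even then $p_\xi=p_*:=\frac{N-4}{4(N-1)}<\frac14$.
\item For each $y\in A$, the event that $f(y)$ is the majority value on $y+H$ has probability $3/4$. Conditioned on this event, $\xi\perp H$ has probability at most $1/4+O(2^{-\ell})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The odd case of (a) follows from the quadruples. We may generate $H$ from a uniform ordered pair with $\beta(a,a')=1$, and there are $(2N-2)N$ such pairs. The kernel of a nonzero even functional has $N$ elements, and the radical of $\beta$ on it has $4$ elements. So this kernel contains $(N-4)N/2$ of the pairs, which proves (a).

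The indicator of the event in (b) is $\frac12+F(y)T_HF(y)$. By (a) we have $\E_HT_HF=F/4$, so the event has probability $3/4$. Now let
\[
S=\{a:\ \xi(a)=0,\ f(y+a)\ne f(y)\}.
\]
The values of $\widehat F$ give $|S|=N/2+O(\sqrt N)$. The matrix $((-1)^{\beta(a,a')})$ is the tensor product of a Hadamard matrix of order $N$ and the $2\times2$ all-ones matrix, so its norm is $2\sqrt N$. Hence at least $\frac12|S|(|S|-2\sqrt N)$ pairs in $S\times S$ have $\beta(a,a')=1$. For each such pair, $\xi\perp H$ and $f(y)$ is the minority value. These pairs have probability at least $1/16-O(2^{-\ell})$. The conditional probability is therefore at most $\frac43(\frac14-\frac1{16})+O(2^{-\ell})$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ratio}]
The map $(\omega,y)\mapsto(\omega,y+s(\omega))$ sends $H$-blocks to $H$-blocks and commutes with $\Gamma$. It is thus an automorphism of the core graph, and we may assume $s=0$. Translation by $e$ is an automorphism that exchanges the colors, so both classes have mass $1/2$. A block sends $1/4$ of its weight to the other class by definition, and a point does so by Lemma~\ref{lem:count}(b).

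Let $P$ be the random walk on $S$ along the edges inside $S$. It is reversible with respect to $\pi$, and the left side of the claimed inequality is
\[
\tfrac34\sum_{u\in S}\pi(u)\phi(u)\bigl(\phi(u)-P\phi(u)\bigr).
\]
Let $\theta$ be the norm of $P^2$ on $\Gamma$-invariant functions of mean zero on the points of this color. Since $P$ is bipartite, its second largest eigenvalue is at most $\sqrt\theta$.

From $(\omega,y)$, the walk $P^2$ chooses a uniform $H$ for which $f(y)$ is the majority value on $y+H$. It then moves $y$ to one of the three majority points, and moves $\omega$ uniformly within $[\omega]_H$. The sequence $(H_i,y_i)$ does not depend on $\omega$, so
\[
(P^{2t}\phi)(\cdot,y)=\E\bigl[E_{H_1}\cdots E_{H_t}\phi(\cdot,y_t)\bigr].
\]
Let $\phi$ be invariant with mean zero. Because $\Gamma$ is transitive on the level set of $f$, all slices $\phi(\cdot,y')$ have mean zero and the same norm. The planes $H_1,\dots,H_t$ fail to span $A$ only if some $\xi\ne0$ vanishes on all of them. Mixing and Lemma~\ref{lem:count}(b) now give
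\[
\theta^t\le4^{-t}+|A|\bigl(\tfrac14+O(2^{-\ell})\bigr)^t .
\]
Taking first $\ell$ and then $t$ large, we obtain $\frac34(1-\sqrt\theta)\ge\frac38-\eta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rigid}]
Quadratic colorings have $\cE=1/2$ and $\Var=1$ by the first assertion of Lemma~\ref{lem:ratio}. We take a coloring with $\cE\le\frac12\Var$ and show that it is constant or quadratic.

\emph{Step 1: an identity.} Let $\chi(x)$ be the color of the point $x$, and let $\psi_H(x)$ be the color of $C_H(x)$. Put $\mu=\E\chi$ and $\mu'=\E_H\E\psi_H$. Then
\[
\cE=1-\E_H\langle\chi,\psi_H\rangle,\qquad\Var=1-(\mu+\mu')^2/4 .
\]
Expand $\chi(\omega,y)=\sum_\xi c_\xi(\omega)(-1)^{\xi(y)}$. Put $b=c_0-\mu$, and let $h$ be the sum of the terms with $\xi$ odd. The function $\chi-h$ is the average of $\chi$ and its translate by $e$, so it takes values in $\{0,\pm1\}$. Let $K=\E_HE_H$, and define
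\begin{align*}
D&=\E_H\bigl\|E_HT_H(\chi-\mu)-\tfrac12(\psi_H-\mu')\bigr\|^2,\\
\Lambda_0&=\tfrac14\|b\|^2-\langle b,Kb\rangle,\\
\Lambda_\xi&=(\tfrac14-p_\xi)\|c_\xi\|^2+\E_H\bigl[\mathbf 1_{\xi\perp H}\,\|c_\xi-E_Hc_\xi\|^2\bigr]\qquad(\xi\ne0).
\end{align*}
By Parseval's identity,
\begin{equation}\label{eq:parseval}
\sum_\xi\Lambda_\xi=\tfrac14(1-\mu^2)-\E_H\|E_HT_H(\chi-\mu)\|^2 .
\end{equation}
The projection $E_HT_H$ averages over $H$-blocks, so it fixes $\psi_H$. Expanding the square in $D$ therefore gives
\begin{equation}\label{eq:identity}
0\ge\cE-\tfrac12\Var=D+\tfrac38(\mu-\mu')^2+\Lambda_0+\sum_{\xi\ne0}\Lambda_\xi .
\end{equation}
By Lemma~\ref{lem:count}(a), only $\Lambda_0$ can be negative.

Steps 2--4 show that $b=0$ once $t$ is large in terms of $\ell$. If this is false, there is a sequence of systems and colorings as above, with $t\to\infty$ and $\nu:=\|b\|^2>0$. Along this sequence, write $\phi\approx\phi'$ for $\|\phi-\phi'\|^2=o(\nu)$. The sets $A$ and $\cH$ stay fixed, and $\nu\le1-\mu^2$.

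\emph{Step 2: a relation on each quadruple.} On functions of $\omega$ with mean zero, mixing and Lemma~\ref{lem:count}(a) give $\|K^t\|\le(1+|A|)4^{-t}$. So the spectrum of $4K$ on these functions lies in $[0,1+o(1)]$, and $\Lambda_0\ge-o(\nu)$. Hence every term on the right of \eqref{eq:identity} is $o(\nu)$ in absolute value. In particular, $c_\xi\approx0$ for even $\xi\ne0$, and $E_Hc_\xi\approx c_\xi$ for odd $\xi\perp H$. Together with $D=o(\nu)$ and $\mu'\approx\mu$, this gives
\begin{equation}\label{eq:approx}
\chi\approx\mu+b+h,\qquad\psi_H\approx\mu+2E_Hb+2T_Hh\quad(H\in\cH).
\end{equation}
Also, $\Lambda_0=o(\nu)$ and the bound on the spectrum imply $(4K)^jb\approx b$ for each fixed $j$.

Let $H,H'$ be distinct planes of one quadruple. Then $e\in H+H'$, so only even functionals vanish on both. For $j\le t-2$, the norm of $E_HE_{H'}(4K)^j$ on functions of mean zero is thus at most $4^{j-t}+|A|(4p_*)^j$. Letting first $t$ and then $j$ tend to infinity, we get $\langle E_Hb,E_{H'}b\rangle=o(\nu)$. Averaging over the quadruples \eqref{eq:quad} now gives
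\[
\E\Bigl\|b-\sum_{i=1}^4E_{H_i}b\Bigr\|^2=\nu-4\langle b,Kb\rangle+o(\nu)=o(\nu).
\]
Since $\sum_iT_{H_i}h=h$, it follows from \eqref{eq:approx} that $\frac12\sum_i\psi_{H_i}-\chi\approx\mu$ for every quadruple. The left side takes integer values. If $\mu_0$ is an integer nearest to $\mu$, we conclude that $(\mu-\mu_0)^2=o(\nu)$ and
\begin{equation}\label{eq:four}
\tfrac12(\psi_{H_1}+\psi_{H_2}+\psi_{H_3}+\psi_{H_4})=\chi+\mu_0\quad\text{outside a set of measure }o(\nu).
\end{equation}
After passing to a subsequence and possibly negating the colorings, we may assume that $\mu_0=-1$ throughout or $\mu_0=0$ throughout.

\emph{Step 3: the case $\mu_0=-1$.} The numbers $\alpha=1+\mu$ and $\alpha'=1+\mu'$ tend to $0$, and $0<\nu\le2\alpha$. Taking means in \eqref{eq:four} and averaging over quadruples gives $2\alpha'=(1+o(1))\alpha$. On the other hand, $D$ and the quantity in \eqref{eq:parseval} are both $o(\nu)$. This gives $1-\mu'^2=(1+o(1))(1-\mu^2)$, and so $\alpha'=(1+o(1))\alpha$. These two estimates contradict each other.

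\emph{Step 4: the case $\mu_0=0$.} Let $Z$ be the set of $\omega$ for which $\chi(\omega,\cdot)$ is constant. Each $c_\xi$ takes values in $|A|^{-1}\mathbb Z$. So outside a set of $\omega$ of measure $o(\nu)$, all $c_\xi$ with $\xi\ne0$ even vanish, and $(\chi-h)(\omega,\cdot)$ is a constant. This constant is $\pm1$ on $Z$ and $0$ off $Z$. As $\chi-h\approx b$, the set $Z$ has measure $\nu+o(\nu)$.

Put $\theta_H=2E_Hb$, so that $|\theta_H|\le4$. On $Z$ we have $h=0$, and \eqref{eq:approx} gives $\mathbf 1_Z\theta_H\approx\mathbf 1_Z\psi_H$. Thus $\|\mathbf 1_Z\theta_H\|^2=\nu+o(\nu)$ for every $H$. But $\E_H\|\theta_H\|^2=4\langle b,Kb\rangle=\nu+o(\nu)$ as well, and hence $\theta_H\approx\mathbf 1_Z\psi_H$.

Fix a quadruple \eqref{eq:quad}. Four signs whose sum is $\pm2$ have product $-1$. By \eqref{eq:four}, the function $\vartheta=\theta_{H_1}\theta_{H_2}$ therefore satisfies
\[
\|\vartheta\|^2=\nu+o(\nu),\qquad\theta_{H_3}\theta_{H_4}\approx-\vartheta .
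\]
Choose an odd $\xi$ with $\xi(a)=0$, and consider the involutions
\[
gy=g_{a'}y=y+\beta(y,a')e,\qquad g'y=y+\xi(y)a .
\]
The map $g$ exchanges $H_1$ with $H_3$ and $H_2$ with $H_4$. It preserves $b$, because $\chi$ is $\Gamma$-invariant. By (S1), we get $\vartheta\circ g=\theta_{H_3}\theta_{H_4}\approx-\vartheta$. Since $a\in H_1\cap H_2$, (S2) gives $\vartheta\circ g'=\vartheta$.

On $\langle a,e\rangle$, the maps $g$ and $g'$ are distinct involutions in $\GL_2(\F_2)\cong S_3$. Both fix the complement $\ker\xi\cap\ker\beta(\cdot,a')$ pointwise. Hence $(gg')^3=1$, and
\[
\vartheta=\vartheta\circ(gg')^3\approx-\vartheta .
\]
This contradicts $\|\vartheta\|^2=\nu+o(\nu)$. We have proved that $b=0$ for $t\ge t_0(\ell)$.

\emph{Step 5: the equality cases.} Now $\Lambda_0=0$, so every term on the right of \eqref{eq:identity} vanishes. Hence $\mu'=\mu$, and $\chi-h$ is the constant $\mu$, which must lie in $\{0,\pm1\}$. If $\mu=\pm1$, the coloring is constant. Otherwise $\chi=h$, and
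\begin{equation}\label{eq:exact}
E_Hc_\xi=c_\xi\ \text{ for odd }\xi\perp H,\qquad T_H\chi=E_HT_H\chi=\tfrac12\psi_H .
\end{equation}

Fix $\omega$ and write $\chi(\omega,y)=(-1)^{f(y)+z(y)}$. By \eqref{eq:exact}, $f+z$ has odd sum on each coset of each $H\in\cH$, so $z$ has even sum there. For $a\notin\{0,e\}$, the function $z(y+a)+z(y)$ is then invariant under translation by every $a'$ with $\beta(a,a')=1$. These $a'$ span $A$, so the function is constant. Also $z(y+e)=z(y)$, because $\chi=h$. Thus $z$ is affine with even linear part. This means that $f+z=f(\cdot+s(\omega))$ for a unique $s(\omega)\in A$.

Uniqueness and $\Gamma$-invariance give $s(g_a\omega)=g_as(\omega)$. Moreover $c_\xi(\omega)=\widehat F(\xi)(-1)^{\xi(s(\omega))}$, and the odd $\xi\perp H$ span the annihilator of $H$. So \eqref{eq:exact} shows that $s$ is constant modulo $H$ on each class of $\sim_H$, and that each block has its majority color. The coloring is quadratic.
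\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Choose $\eta\in(0,1/8)$ with $\frac14<\rho(1-\eta)(\frac38-\eta)$. Fix $\ell$ and $t$ for which Lemma~\ref{lem:ratio} and Theorem~\ref{thm:rigid} hold. Build the core graph of the system in Lemma~\ref{lem:system}. By adding isolated vertices to the hypergraph we may assume that $m$ is large. Below, $o(1)$ refers to $m\to\infty$.

\emph{Tests.} Let $u_i$ and $\bar u_i$ be the orbits of $(\omega_i,0)$ and $(\omega_i,e)$. They have opposite colors in every quadratic coloring. Since the $\omega_i$ are free, every assignment of colors to $u_1,\dots,u_m$ extends to a quadratic coloring. In particular, these $2m$ nodes are distinct.

A \emph{test} is a triple $(u;u',u'')$ of distinct nodes. A coloring \emph{fails} it if both $u'$ and $u''$ differ in color from $u$. We use two kinds of tests:
\begin{itemize}
\item $(u;u_i,\bar u_i)$ for every $i$ and every node $u\notin\{u_i,\bar u_i\}$;
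\item $(\bar u_i;u_j,u_{j'})$ for every hyperedge $\{i,j,j'\}$, written in one fixed order.
\end{itemize}
A nonconstant coloring passes all tests of the first kind exactly when $u_i$ and $\bar u_i$ have opposite colors for every $i$. In that case, it passes those of the second kind exactly when the colors of the $u_i$ form a proper $2$-coloring. Let $\tau$ be the number of tests, and let $\tau_{uu'}$ be the number whose last two entries are $u,u'$ in either order.

\emph{The graph.} All $p(u,u')$ and $\pi(u)$ are multiples of $1/R$, where $R=2|\Omega||A||\cH|\ge m$. There are at most $R$ nodes. Put
\[
d=4R^2,\qquad n=(\tau R^3)^2 .
\]
Replace each node $u$ by a clique $V_u$ on $n\pi(u)\ge\tau^2R^5$ vertices, and choose $v_i\in V_{u_i}$. We call edges between different cliques \emph{external}. They are of two types.
\begin{enumerate}[(i)]
\item For each test $(u;u',u'')$, reserve one vertex of $V_u$, called the \emph{judge}, and $d/4$ vertices in each of $V_{u'}$ and $V_{u''}$. Join the judge to these $d/2$ vertices. Different tests reserve different vertices. This uses at most $\tau R^2=o(|V_u|)$ vertices of each clique $V_u$.
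\item Between the unreserved parts of $V_u$ and $V_{u'}$, place a simple bipartite graph with
\[
d\Bigl(n\,p(u,u')+\sqrt n\,\pi(u)\pi(u')-\tfrac14\tau_{uu'}\Bigr)
\]
edges, in which the degrees on each side differ by at most one.
\end{enumerate}
The number in (ii) is an integer between $dn\,p(u,u')$ and $2dn$, so it is smaller than the number of available pairs. The degrees can be balanced by moving edges from vertices of high degree to vertices of low degree on the same side. The construction takes time polynomial in $R$.

An unreserved vertex has degree within $1$ of the average in each of at most $R=o(d)$ bipartite graphs. It follows that every vertex has at most $(1+o(1))d\le2d$ external edges.

\emph{The minimum ratio cuts.} Consider a union of cliques given by a nonconstant coloring that fails $\tau_0$ tests. A test contributes $d/2$ to the cut if it fails and $0$ otherwise, once its correction term in (ii) is included. The ratio cut is therefore
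\[
d\Bigl(\frac{\cE}{\Var}+\frac1{\sqrt n}+\frac{2\tau_0}{n\Var}\Bigr).
\]
By Theorem~\ref{thm:rigid}, this is at least $c:=d(\frac12+n^{-1/2})$. Equality holds exactly for the quadratic colorings that pass all tests.

Hence $\Phi(S)=\Cut(S,S^c)-c|S||S^c|/n$ is nonnegative on all unions of cliques. Suppose $S$ splits a clique $V_u$, and move the $j\le|V_u|/2$ vertices of its smaller part to the other side. This decreases $\Phi$ by at least $j(|V_u|/2-2d-c)>0$. Repeating the operation shows that $\Phi(S)>0$, so the ratio cut of $S$ exceeds $c$. Consequently, if the hypergraph is $2$-colorable, the minimum ratio cuts are exactly the quadratic colorings that pass all tests. They are bisections, and they induce every proper $2$-coloring.

\emph{Proof of (a).} It remains to bound $r$ for such a partition $\cP$. A judge has at most $d/4$ edges to the other cluster, and any other reserved vertex has at most one. By Lemma~\ref{lem:ratio}, an unreserved vertex has at most $(\frac14+o(1))d$. Thus $\Delta(\cP)\le(\frac14+o(1))d$.

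Let $x$ be a vector with sum zero on a cluster $V_i$. Write $x=\bar x+x'$, where $\bar x$ is constant on each clique and $x'$ has sum zero on each clique. Let $L'$ be the Laplacian of the external edges inside the cluster, so that $\|L'\|\le4d$. At least $dn\,p(u,u')$ edges join $V_u$ to $V_{u'}$, so Lemma~\ref{lem:ratio} gives $\bar x^TL'\bar x\ge(\frac38-\eta)d\|\bar x\|_2^2$. Since $d=o(\min_u|V_u|)$, we obtain
\begin{align*}
x^TL_ix&\ge\min_u|V_u|\,\|x'\|_2^2+(1-\eta)\,\bar x^TL'\bar x-\eta^{-1}x'^TL'x'\\
&\ge(1-\eta)\bigl(\tfrac38-\eta\bigr)d\,\|x\|_2^2 .
\end{align*}
By the choice of $\eta$, we have $r(\cP)\le\rho$ for large $m$.

\emph{Proof of (b).} Every quadratic coloring $\phi$ satisfies
\[
\sum_{u'}p(u,u')\bigl(\phi(u)-\phi(u')\bigr)=\tfrac12\pi(u)\phi(u).
\]
Take two quadratic colorings that are neither equal nor opposite. Together with the constants, they span a space of dimension three on which $\cE(\phi)\le\frac12\sum_u\pi(u)\phi(u)^2$. Lift this space to vectors that are constant on cliques. Apart from the main terms $dn\,p(u,u')$, the number of external edges at $V_u$ is at most $d(\sqrt n\,\pi(u)+\tau/2)=o(d|V_u|)$. The min-max principle gives $\lambda_3(L)\le(\frac12+o(1))d$.

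Now let $\cP$ be a two-way partition with $r(\cP)\le\rho'$. Deleting the edges between its clusters leaves a Laplacian whose third eigenvalue is $\lambda(\cP)$. Hence $\lambda(\cP)\le\lambda_3(L)$, and $\Delta(\cP)<d/2$ for large $m$. A split clique would give some vertex at least $|V_u|/2>d$ edges to the other cluster. A failed test would give its judge $d/2$ such edges. So $\cP$ comes from a nonconstant coloring that passes all tests, and it induces a proper $2$-coloring.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:main}]
Apply Theorem~\ref{thm:main} with $\rho'=\rho$, so that $\ln n=O(m^\delta)$. For (a), run the supposed algorithm on $G$ for its allotted time, and check whether its output induces a proper $2$-coloring. For either task, this happens exactly when the hypergraph is $2$-colorable. We have then decided an NP-complete problem in time $\exp(O(m^{C\delta}))$, for every $\delta>0$.

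For (b), take the hypergraph without hyperedges and $\delta<1/C$. Theorem~\ref{thm:main}(a) gives at least $2^{m-1}$ minimum ratio cuts, and this exceeds $\exp((\ln n)^C)$ for large $m$.
\end{proof}

\subsection{Proofs for Section~\ref{s:dense}}
We use the following standard inequality \cite[Lemma~2.1]{BDS}: for $T\subseteq S$,
\begin{equation}\label{eq:density}
\Cut(T,S\setminus T)\ge\lambda_2(L_S)\frac{|T|\,|S\setminus T|}{|S|}.
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:list}]
Put $\varepsilon=(1-\rho)/3$, and fix an integer $j>\kappa^2(\kappa+1)/\varepsilon^3$. We first list all sets of size at most $1/\varepsilon$. Next, for each multiset $T$ of $j$ vertices and each superlevel set $S'$ of $w(\cdot,T)$, we list all superlevel sets of $w(\cdot,S')$. The list has polynomial size.

Let $S$ be a cluster of a partition $\cP$ as in the lemma, with $|S|>1/\varepsilon$, and write $\lambda=\lambda(\cP)$. Applying \eqref{eq:density} to a single vertex, and using $r(\cP)\le\rho$, we find
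\[
w(v,S)\ge(1-\varepsilon)\lambda\quad(v\in S),\qquad w(v,S)\le(1-3\varepsilon)\lambda\quad(v\notin S).
\]
Let $T$ consist of $j$ independent uniform elements of $S$. The variable $|S|\,w(v,T)/j$ has mean $w(v,S)$ and variance at most $\kappa\lambda\,w(v,S)/j$. Let $S'$ be the set of $v$ for which it exceeds $(1-2\varepsilon)\lambda$. Since $\sum_vw(v,S)\le(\kappa+1)\lambda|S|$, Chebyshev's inequality gives
\[
\E\bigl[w_{\max}\,|S'\triangle S|\bigr]\le w_{\max}|S|\,\frac{\kappa(\kappa+1)}{j\varepsilon^2}<\varepsilon\lambda .
\]
So for some $T$ we have $|w(v,S')-w(v,S)|<\varepsilon\lambda$ for all $v$. Then $S=\{v:w(v,S')>(1-2\varepsilon)\lambda\}$, which is on the list.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:overlap}]
Every edge from $S\cap T$ to $S\setminus T$ leaves $T$. By \eqref{eq:density},
\[
\lambda_2(L_S)\frac{|S\cap T|\,|S\setminus T|}{|S|}\le\Delta\,|S\cap T|\le\rho\,\lambda_2(L_S)\,|S\cap T| .
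\]
Hence $|S\setminus T|\le\rho|S|$. If $\rho<2/3$, each admissible set that meets $S$ contains more than a third of it, so three such sets cannot be disjoint.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dense}]
Every partition into $\Delta$-admissible sets has $r\le\rho$. By Lemma~\ref{lem:list}, the partition $\cP$ is among those considered when $\Delta=\Delta(\cP)$. This proves the claims about the output. Admissibility can be tested exactly in polynomial time, since its spectral part says that a rational matrix is positive semidefinite. For fixed $k$, step 3 can be done by exhaustive search.

Now let $\rho<2/3$. Form the intersection graph of the $\Delta$-admissible members of $\cL$. By Lemma~\ref{lem:overlap} it is claw-free, meaning that no vertex has three pairwise nonadjacent neighbors. Give the set $S$ the weight $M|S|-\Cut(S,S^c)/|S|$, where $M$ exceeds twice the total edge weight. If $k$ of these sets partition $V$, then a heaviest independent set of size $k$ is such a partition with the smallest ratio cut.

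A heaviest independent set in a claw-free graph can be found in polynomial time \cite{Min,NT}. It remains to impose the size $k$. Scale the weights to integers $c_1,\dots,c_N$, and replace $c_i$ by $2^Nc_i+2^{i-1}$. This only breaks ties, and distinct subfamilies now have distinct weights. Let $g(j)$ be the largest weight of an independent set of size $j$.

The symmetric difference of optimal sets of sizes $j-1$ and $j+1$ induces a bipartite graph of maximum degree at most two. One of its components is a path with one more vertex from the larger set. Exchanging along this path gives two distinct independent sets of size $j$ with the same total weight as the original two. Hence $g(j-1)+g(j+1)<2g(j)$, and the integers $g(j)-g(j-1)$ are strictly decreasing.

If we subtract a number $\theta\in\mathbb Z+\frac12$ from every weight, the size of the heaviest independent set is the number of these differences that exceed $\theta$. Binary search on $\theta$ therefore finds the optimum of size $k$, or shows that no independent set of that size exists.
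\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGSS} S.~Arora, R.~Ge, S.~Sachdeva, and G.~Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. In \emph{ACM EC}, 2012.
\bibitem{BBBCT} M.-F.~Balcan, C.~Borgs, M.~Braverman, J.~Chayes, and S.-H.~Teng. Finding endogenously formed communities. In \emph{SODA}, 2013.
\bibitem{BGHMRS} B.~Barak, P.~Gopalan, J.~H{\aa}stad, R.~Meka, P.~Raghavendra, and D.~Steurer. Making the long code shorter. \emph{SIAM J. Comput.}, 44, 2015.
\bibitem{BKS} B.~Barak, P.~Kothari, and D.~Steurer. Small-set expansion in shortcode graph and the 2-to-2 conjecture. In \emph{ITCS}, 2019.
\bibitem{BDS} M.~Boedihardjo, S.~Deng, and T.~Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627, 2020.
\bibitem{BBPP} P.~Bonsma, H.~Broersma, V.~Patel, and A.~Pyatkin. The complexity of finding uniform sparsest cuts in various graph classes. \emph{J. Discrete Algorithms}, 14, 2012.
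\bibitem{CR} A.~Caprara and R.~Rizzi. Packing triangles in bounded degree graphs. \emph{Inform. Process. Lett.}, 84, 2002.
\bibitem{DLW} Y.~Dikstein, S.~Liu, and A.~Wigderson. Sparser abelian high dimensional expanders. arXiv:2411.08839, 2024.
\bibitem{Gol} L.~Golowich. From Grassmannian to simplicial high-dimensional expanders. arXiv:2305.02512, 2023.
\bibitem{Gon} T.~F.~Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.}, 38, 1985.
\bibitem{KMS} S.~Khot, D.~Minzer, and M.~Safra. On independent sets, 2-to-2 games, and Grassmann graphs. In \emph{STOC}, 2017.
\bibitem{LS} S.~Ling and T.~Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem{Lov} L.~Lov\'asz. Coverings and colorings of hypergraphs. In \emph{Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, 1973.
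\bibitem{MS} P.~Macgregor and H.~Sun. A tighter analysis of spectral clustering, and beyond. arXiv:2208.01724, 2022.
\bibitem{Mao} S.~Mao. Abelian Cayley high-dimensional expanders with polylogarithmic degree. arXiv:2609.08937, 2026.
\bibitem{MM} M.~McKay and D.~Manlove. Packing $K_r$s in bounded degree graphs. arXiv:2209.03684, 2022.
\bibitem{Min} G.~J.~Minty. On maximal independent sets of vertices in claw-free graphs. \emph{J. Combin. Theory Ser. B}, 28, 1980.
\bibitem{NT} D.~Nakamura and A.~Tamura. A revision of Minty's algorithm for finding a maximum weight stable set of a claw-free graph. \emph{J. Oper. Res. Soc. Japan}, 44, 2001.
\bibitem{OAI} OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.
\bibitem{OGT} S.~Oveis Gharan and L.~Trevisan. Partitioning into expanders. arXiv:1309.3223, 2013.
\bibitem{RKB} J.~M.~M.~van Rooij, M.~E.~van Kooten Niekerk, and H.~L.~Bodlaender. Partition into triangles on bounded degree graphs. \emph{Theory Comput. Syst.}, 52, 2013.
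\bibitem{Rub} A.~Rubinstein. Detecting communities is hard, and counting them is even harder. arXiv:1611.08326, 2016.
\end{thebibliography}
\end{document}
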